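\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage[round]{natbib}

\newtheorem{lmm}{Lemma}
\newtheorem{crl}{Corollary}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{xmp}{Example}
\newtheorem{dfn}{Definition}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\PA}{\mathbf{PA}}
\newcommand{\AN}{\mathbf{AN}}
\newcommand{\CAN}{\mathbf{compAN}}

\title{Characterising Compelled Ancestors without Chordal Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A causal directed acyclic graph (DAG) is usually known only up to Markov equivalence. The nodes that are ancestors of a given set in every equivalent DAG are its compelled ancestors, and Armen and Evans showed how to read them off the completed partially directed acyclic graph (CPDAG). Their proof rests on the structure theory of CPDAGs and on join trees of chordal graphs. Here the full theorem is given a short proof whose only outside ingredient is that DAGs are equivalent exactly when they share their skeleton and unshielded colliders. The proof deletes sinks and then reverses the edges out of a single node. Deleting sinks also shows that some equivalent DAG has no ancestors of the set other than the compelled ones.
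\end{abstract}

\maketitle

\section{Introduction}

Observational data seldom single out one causal directed acyclic graph (DAG). Conditional independences determine only a Markov equivalence class, which is summarised by its completed partially directed acyclic graph (CPDAG). One may still conclude that a variable is a cause of another if it is an ancestor in every DAG of the class, that is, a \emph{compelled ancestor}. This can happen even when the DAGs disagree about the route of the influence.

\begin{xmp}
\label{xmp:intro}
Suppose that enrolment $S$ in a study depends on two clinical findings, $O_1$ and $O_2$, both of which are affected by an exposure $O_3$. Three DAGs are equivalent to this description. All contain $O_1 \to S \leftarrow O_2$, and the remaining edges are
\[
O_1 \leftarrow O_3 \to O_2, \qquad O_1 \to O_3 \to O_2, \qquad \text{or} \qquad O_1 \leftarrow O_3 \leftarrow O_2.
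\]
The exposure is a cause of enrolment in all three, although the direction of neither edge at $O_3$ is known.
\end{xmp}

\citet{armen2018} met compelled ancestors in their study of selection bias. They showed that, to describe a Bayesian network model under selection, it is enough to treat the compelled ancestors of the selection variables. Their main graphical result (their Theorem 3) identifies these nodes: they are the ancestors in the CPDAG, together with the nodes on unshielded undirected paths between such ancestors.

The hard part is necessity, for which an equivalent DAG must be constructed. Armen and Evans use the chordality of the undirected part of a CPDAG, the existence of join trees \citep{beeri1983}, and the results of \citet{meek1995} by which an order on a join tree yields a DAG in the class. They combine these with several further lemmas on possibly directed paths and on cycles in chordal graphs.

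Other work concerns a single target node. \citet{roumpelaki2016} gave a sufficient condition in terms of two paths to the target, and \citet{fang2022} proved it necessary for CPDAGs using the \emph{critical sets} of \citet{fang2020}. That route also needs an equivalent DAG in which a given clique of undirected neighbours points into a given node \citep[Lemma 2]{fang2022}. Such a DAG is supplied by Lemma 3.1 of \citet{maathuis2009}, whose proof again depends on the structure of CPDAGs and on chordal graph theory.

In this work, the theorem of Armen and Evans is proved, for an arbitrary target set, directly from the equivalence criterion of \citet{verma1990}. We keep their reduction to orienting a clique. What is new is the proof that the clique can be so oriented. Once all sinks outside the clique have been deleted, a comparison of two DAGs shows that the edges to be reversed lie on no unshielded triple. Chordality, chain components, join trees, elimination orders, and the completeness of orientation rules are neither cited nor reproved. The appendix contains the complete proofs.

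\section{Background}

Our notation follows \citet{armen2018}, and all graphs are finite. The set consisting of a node $X$ and the nodes adjacent to it is denoted by $\bN(X)$. A \emph{clique} is a set of pairwise adjacent nodes. Deleting a node $T$ and its edges from $\cG$ gives $\cG - T$.

A \emph{path} is a sequence $(X_0, \ldots, X_n)$, $n \ge 1$, in which consecutive nodes are adjacent. It is \emph{simple} if its nodes are distinct, \emph{unshielded} if $X_{i+1} \notin \bN(X_{i-1})$ for $0 < i < n$, \emph{directed} if $X_{i-1} \to X_i$ for $0 < i \le n$, and \emph{undirected} if all its edges are undirected. An \emph{unshielded triple} is an unshielded path with three nodes; it is an \emph{unshielded collider} if both edges point to the middle node.

We write $\PA_{\cG}(X)$ for the set of parents of $X$ in $\cG$. The set $\AN_{\cG}(\bY)$ of \emph{ancestors} of $\bY$ consists of $\bY$ and the nodes with a directed path to $\bY$. The \emph{proper descendants} of $X$ are the nodes reached by directed paths from $X$. A \emph{sink} is a node with no children. In a DAG, every node is an ancestor of a sink.

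Two DAGs over the same nodes are Markov equivalent exactly when they have the same adjacencies and the same unshielded colliders \citep{verma1990}. This is the only result that we quote. Throughout, $\bG$ is a Markov equivalence class of DAGs over $\bV$, so $\bN(X)$ is the same in all its members. An edge is \emph{reversible} if it occurs with both directions among the members of $\bG$. The \emph{CPDAG} $\cP$ of $\bG$ is obtained from any member by making the reversible edges undirected.

\begin{dfn}[Compelled ancestors]
\label{dfn:compelled}
The set of \emph{compelled ancestors} of $\bY \subseteq \bV$ is
\[
\CAN_{\bG}(\bY) = \bigcap_{\cG \in \bG} \AN_{\cG}(\bY).
\]
\end{dfn}

This is the set with which the proofs of Armen and Evans work.\footnote{Their text introduces $\CAN_{\bG}(\bY)$ as the union of the sets $\CAN_{\bG}(\{Y\})$ over $Y \in \bY$. The two readings agree for a single target, but for several targets their theorems require Definition \ref{dfn:compelled}. In the CPDAG $Y_1 - X - Y_2$, the node $X$ is always an ancestor of $\{Y_1, Y_2\}$, yet it is a compelled ancestor of neither node alone. The union can be found by applying Theorem \ref{thm:main} to each target separately.}

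\section{Results}

We begin with two immediate consequences of the equivalence criterion. The first says that a reversible edge takes part in no unshielded collider; it is the observation behind the first rule of \citet{meek1995}.

\begin{lmm}
\label{lmm:reversible}
If $U \to W$ is a reversible edge of $\cG \in \bG$, then $\PA_{\cG}(W) \subseteq \bN(U)$.
\end{lmm}

\begin{crl}
\label{crl:path}
An unshielded undirected path $(X_0, \ldots, X_n)$ in $\cP$ is directed in every member of $\bG$ that contains $X_0 \to X_1$. In particular, it is simple.
\end{crl}

The second permits induction on the number of nodes. Deleting sinks is a familiar device, used for example by \citet{dor1992} to extend partially directed graphs.

\begin{lmm}
\label{lmm:sink}
Let $T$ be a sink of some $\cG \in \bG$, and let $\bG'$ be the Markov equivalence class of $\cG - T$. Then $\cH - T \in \bG'$ for every $\cH \in \bG$. Conversely, adding $T$ to any member of $\bG'$, as a sink with parents $\PA_{\cG}(T)$, gives a member of $\bG$.
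\end{lmm}

The next lemma is the step for which earlier proofs turn to chordal graphs. Its statement is known \citep[see][Lemma 3.1]{maathuis2009}; here it is derived from Lemmas \ref{lmm:reversible} and \ref{lmm:sink} alone.

\begin{lmm}
\label{lmm:clique}
Let $\bK$ be a clique and $X \in \bK$. If all edges between $X$ and $\bK \setminus \{X\}$ are reversible, then there is a member of $\bG$ in which $X$ has no child in $\bK$.
\end{lmm}

By Lemma \ref{lmm:sink}, we may assume that all sinks of all members lie in $\bK$. The key observation is that a sink $T$ of one member then satisfies $\bN(T) = \bN(U)$ for each of its descendants $U$ in any other member. Edges between such nodes can be reversed without affecting any unshielded triple, much like the covered edges of \citet{chickering1995}.

The characterisation follows by applying Lemma \ref{lmm:clique} to $X$ and the set $\bC$ of second nodes of the unshielded undirected paths from $X$ to $\AN_{\cP}(\bY)$. This set is a variant of the one used by Armen and Evans, and of the critical set of \citet{fang2020}.

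\begin{thm}[{\citealp[Theorem 3]{armen2018}}]
\label{thm:main}
For any $X \in \bV$ and $\bY \subseteq \bV$, we have $X \in \CAN_{\bG}(\bY)$ if and only if
\begin{enumerate}
\item $X \in \AN_{\cP}(\bY)$, or
\item some simple unshielded undirected path in $\cP$ contains $X$ and has both ends in $\AN_{\cP}(\bY)$.
\end{enumerate}
\end{thm}

\begin{xmp}
\label{xmp:clique}
Add to the DAGs of Example \ref{xmp:intro} a node $O_4$ with parents $O_1$ and $O_3$. The only directed edges of the CPDAG are $O_1 \to S \leftarrow O_2$, so $\AN_{\cP}(\{S\}) = \{O_1, O_2, S\}$. For $X = O_3$, the set $\bC = \{O_1, O_2\}$ is not a clique, and $O_3$ is a compelled ancestor of $S$. For $X = O_4$, the relevant paths are $O_4 - O_1$ and $O_4 - O_3 - O_2$, so $\bC = \{O_1, O_3\}$ is a clique. Both its nodes can be parents of $O_4$ at once, and then $O_4$ is not an ancestor of $S$.
\end{xmp}

Finally, the application to selection calls for one DAG that excludes all the other nodes from the ancestors simultaneously. This needs only Lemma \ref{lmm:sink}.

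\begin{thm}[{\citealp[Theorem 2]{armen2018}}]
\label{thm:minimal}
For any $\bY \subseteq \bV$, some $\cG \in \bG$ satisfies $\AN_{\cG}(\bY) = \CAN_{\bG}(\bY)$.
\end{thm}

Sets that are ancestral in some equivalent DAG, and the removal of nodes one at a time, also appear in the study of collapsibility \citep{xie2009,deng2026}.

\section{Conclusion and future work}

The characterisation of compelled ancestors was derived from the definition of a CPDAG and the criterion of Verma and Pearl. Chordality served two purposes in the original proof: orienting a clique into a node, and showing that two paths join to form a simple path. The first was achieved here by deleting sinks and reversing the edges out of one node, and the second by acyclicity of a single DAG.

Since the argument compares members of the class and needs no structure theorem for the graph representing it, it would be interesting to see how much of it carries over to classes with hidden variables.

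\appendix
\section*{Appendix -- proofs}

\begin{proof}[Proof of Lemma \ref{lmm:reversible}]
A parent $Z$ of $W$ outside $\bN(U)$ would give an unshielded collider $U \to W \leftarrow Z$. Every member of $\bG$ would then contain $U \to W$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{crl:path}]
By Lemma \ref{lmm:reversible}, $X_{i-1} \to X_i$ excludes $X_i \leftarrow X_{i+1}$, so the direction of the first edge propagates along the path. Some member contains $X_0 \to X_1$, and a directed path in a DAG repeats no node.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lmm:sink}]
The adjacencies and unshielded colliders of $\cH - T$ are those of $\cH$ that do not involve $T$, so $\cH - T \in \bG'$. Adding $T$ as a sink to a member of $\bG'$ creates no directed cycle. The unshielded colliders that it adds are the triples $U \to T \leftarrow W$ with $U$ and $W$ distinct nonadjacent parents of $T$, and these are exactly the ones of $\cG$ that involve $T$.
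\end{proof}

\begin{proof}[Proof of Lemma \ref{lmm:clique}]
We use induction on $|\bV|$.

\emph{Base case:} If $\bV = \{X\}$, then $X$ has no children.

\emph{Inductive step:} Suppose first that some member has a sink $T \notin \bK$. By Lemma \ref{lmm:sink}, the edges between $X$ and $\bK \setminus \{X\}$ remain reversible in $\bG'$. Apply the induction hypothesis to $\bG'$ and add $T$ back as a sink.

Otherwise, every sink of every member lies in $\bK$. Take $\cG \in \bG$ and a sink $T$ of $\cG$. If $T = X$, we are done. If not, choose $\cH \in \bG$ containing $T \to X$.

Let $U$ be a proper descendant of $T$ in $\cH$ that is adjacent to $T$. Then $T \to U$ in $\cH$ by acyclicity, while $U \to T$ in $\cG$, so this edge is reversible. Applying Lemma \ref{lmm:reversible} in $\cH$, and then in $\cG$, where all nodes adjacent to $T$ are parents of $T$, gives
\begin{equation}
\label{eq:sandwich}
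\PA_{\cH}(U) \subseteq \bN(T) \subseteq \bN(U).
\end{equation}

In fact, every proper descendant $U$ of $T$ in $\cH$ is adjacent to $T$. Indeed, $U$ lies on a directed path from $T$ to a sink of $\cH$. That sink is in $\bK$, so it is adjacent to $T$. The first inclusion in \eqref{eq:sandwich}, applied backwards along the path, puts the whole path in $\bN(T)$.

Thus \eqref{eq:sandwich} holds for every proper descendant $U$ of $T$ in $\cH$. Moreover, $U$ and its children in $\cH$ lie in $\bN(T)$, being proper descendants of $T$. Hence $\bN(U) = \bN(T)$.

In particular, $\bN(X) = \bN(T) = \bN(U)$ for each edge $X \to U$ of $\cH$, so none of these edges lies on an unshielded triple. Reverse them all. The unshielded colliders are unchanged. No directed cycle appears, since it would have to pass through $X$, which is now a sink. The result is a member of $\bG$ in which $X$ has no children.
\end{proof}

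\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\bA = \AN_{\cP}(\bY)$. Every $\cG \in \bG$ contains the directed edges of $\cP$, so $\AN_{\cG}(\bY) = \AN_{\cG}(\bA)$. Both sides of the equivalence therefore hold if $X \in \bA$, and we assume $X \notin \bA$.

\emph{Forward direction:} Suppose $X \in \CAN_{\bG}(\bY)$. Let $\bC$ be the set of second nodes of the unshielded undirected paths from $X$ to $\bA$ in $\cP$. We show that $X$ has a child in $\bC$ in every $\cG \in \bG$.

Take a shortest directed path $X = X_0 \to \cdots \to X_n$ from $X$ to $\bA$ in $\cG$. It is unshielded, since an edge between $X_{i-1}$ and $X_{i+1}$ would give a shortcut or a directed cycle. Its last edge is reversible, since otherwise $X_{n-1} \in \bA$. If $0 < i < n$ and $X_i \to X_{i+1}$ is reversible, then so is $X_{i-1} \to X_i$: by Lemma \ref{lmm:reversible}, a member containing $X_i \leftarrow X_{i+1}$ must contain $X_{i-1} \leftarrow X_i$. So the whole path is undirected in $\cP$, and $X_1 \in \bC$.

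By Lemma \ref{lmm:clique}, then, $\bC \cup \{X\}$ is not a clique. Hence there are two unshielded undirected paths from $X$ to $\bA$ whose second nodes are distinct and nonadjacent. Joining them at $X$ gives an unshielded undirected path through $X$ with both ends in $\bA$. It is simple by Corollary \ref{crl:path}.

\emph{Reverse direction:} Suppose $X$ lies on a path as in condition (2), necessarily in its interior, and let $\cG \in \bG$. By Lemma \ref{lmm:reversible}, at least one of the two edges of the path at $X$ points away from $X$ in $\cG$. By Corollary \ref{crl:path}, the part of the path that starts with this edge is directed from $X$ to $\bA$. Thus $X \in \AN_{\cG}(\bA) = \AN_{\cG}(\bY)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimal}]
We use induction on $|\bV \setminus \bY|$. If all sinks of all members lie in $\bY$, as they do when $\bV = \bY$, then $\AN_{\cG}(\bY) = \bV$ for every $\cG \in \bG$, and any member will do.

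Otherwise, some member has a sink $T \notin \bY$. With $\bG'$ as in Lemma \ref{lmm:sink}, the induction hypothesis gives $\cG' \in \bG'$ with $\AN_{\cG'}(\bY) = \CAN_{\bG'}(\bY)$. Add $T$ back as a sink to obtain $\cG \in \bG$. For every $\cH \in \bG$,
\[
\AN_{\cG}(\bY) = \AN_{\cG'}(\bY) \subseteq \AN_{\cH - T}(\bY) \subseteq \AN_{\cH}(\bY).
\]
Hence $\AN_{\cG}(\bY) = \CAN_{\bG}(\bY)$.
\end{proof}

\end{document}
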